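\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal P_2(\R^d)}
\newcommand{\F}{\mathscr F}
\newcommand{\J}{\mathscr J}
\newcommand{\T}{\mathscr T}
\newcommand{\nto}{\overset{\mathcal N}{\to}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\argmin}{argmin}

\title{A Short Proof of the Narrow Convergence of Fixed Point Iterations in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"erd\"ellima and Steidl showed that the iterates of a quasi $\alpha$-firmly
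nonexpansive mapping of the Wasserstein space over $\R^d$ converge narrowly to a
fixed point under a quadratic growth condition. Their proof rests on the Opial
property established by Naldi and Savar\'e. We give a one-page proof from the
gluing lemma and the compactness of bounded sets in $W_1$. Of the firm
nonexpansiveness it needs only the existence of a fixed point. The same estimate
yields short convergence proofs for both cyclic proximal point algorithms
considered by these authors.
\end{abstract}

\section{Introduction}
In Hilbert spaces, the weak convergence of proximal and fixed point algorithms is
usually obtained by a scheme going back to Opial \cite{Opial}, see also
\cite{BC11}. One shows that the distance of the iterates to each solution
converges and that all weak cluster points are solutions. The weak continuity of
the inner product in one variable then leaves room for only one cluster point.
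The corresponding question for probability measures arises because the
Wasserstein proximal step is the basic time discretization of gradient flows
\cite{AGS,JKO}.

The main theorem of B\"erd\"ellima and Steidl \cite[Theorem 5.5]{BS} gives
narrow convergence for quasi $\alpha$-firmly nonexpansive mappings of $\PP$ with
quadratic growth. The difficult point is the uniqueness of the cluster point,
which they deduce from the Opial property of Naldi and Savar\'e
\cite[Theorem 5.1]{NS}. The latter authors work over a separable Hilbert space.
They build a strong--weak topology on transport plans, with a compactness
criterion and a stability theorem for optimal plans
\cite[Proposition 3.4, Theorem 3.8]{NS}. Recently, Cherf et al.\ \cite{Cherf}
proved that Wasserstein proximal mappings are nonexpansive. For these particular
mappings this opens a second route, through the fixed point theorem
\cite[Theorem 6.9]{NS}, which is again an application of the Opial property.

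In this paper, we replace this theory, for measures on $\R^d$, by one elementary
inequality. It shows that $W_2^2(\cdot,\mu)-W_2^2(\cdot,\nu)$ is narrowly
continuous on bounded sets, although neither term is. Evaluating this function
at two cluster points $\mu,\nu$ gives $-W_2^2(\mu,\nu)=W_2^2(\mu,\nu)$. No limit
of transport plans is taken, so we need neither a topology on plans nor the
stability of optimality. We also dispense with the monotonicity and averaging of
function values in \cite{BS}, and with the firm nonexpansiveness inequality
itself.

The last step of this argument is the classical one from Hilbert spaces
\cite[Lemma 2.39]{BC11}. The role of the inner product is played by the
well-known maximal correlation, for which we follow the notation of Pinzi and
Savar\'e \cite{PS}. We do not claim its continuity as a new fact, since it can
also be deduced from \cite[Section 3]{NS}, and the truncation we use is a
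standard device, cf.\ \cite[Lemma 5.2.4]{AGS}. Our contribution is the direct
estimate and the short proofs it leads to. These include the two applications to
cyclic proximal point algorithms \cite[Theorems 6.1 and 6.2]{BS}. For the second
one we state two hypotheses that are used tacitly in \cite{BS}, and we show that
the assertion is false without them.

Section \ref{sec:prelim} fixes the notation and recalls two textbook facts.
Section \ref{sec:fix} contains the entire proof of the main theorem. The rest
concerns the applications: Section \ref{sec:prox} treats proximal mappings and
the narrow lower semicontinuity of convex functions, and Section \ref{sec:cppa}
the cyclic algorithms.

\section{Preliminaries}\label{sec:prelim}
Let $\PP$ consist of the Borel probability measures $\mu$ on $\R^d$ with
$M(\mu)\coloneqq\int\|x\|^2\,d\mu(x)<\infty$. We write $X\sim\mu$ if the random
vector $X$ has law $\mu$. For $p=1,2$ and $\mu,\nu\in\PP$, set
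\[
W_p(\mu,\nu)\coloneqq\min_{X\sim\mu,\;Y\sim\nu}\big(\E\|X-Y\|^p\big)^{1/p}.
\]
Then $W_1\le W_2$. The joint law of a pair $X\sim\mu$, $Y\sim\nu$ is a
\emph{plan} between $\mu$ and $\nu$, and it is \emph{$W_p$-optimal} if it attains
the minimum. Unless stated otherwise, the words bounded, closed and lower
semicontinuous (lsc) refer to $W_2$. Since $M(\mu)=W_2^2(\mu,\delta_0)$, a set is
bounded exactly when $M$ is bounded on it.

\emph{Narrow convergence} $\mu_n\nto\mu$ means that
$\int f\,d\mu_n\to\int f\,d\mu$ for all bounded continuous $f$. A \emph{narrow
cluster point} is the narrow limit of a subsequence. We use the following two
standard facts.

\begin{lemma}[Gluing, {\cite[Lemma 5.3.2]{AGS}}]\label{l:glue}
Given a plan $\pi$ between $\sigma$ and $\sigma'$ and a plan $\gamma$ between
$\sigma$ and $\nu$, there are random vectors $X,X',Y$ on one probability space
with $(X,X')\sim\pi$ and $(X,Y)\sim\gamma$.
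\end{lemma}

\begin{lemma}[Compactness]\label{l:compact}
A bounded sequence $(\mu_n)$ in $\PP$ has a narrow cluster point, and all such
points lie in $\PP$. Moreover, $\mu_n\nto\mu$ if and only if
$W_1(\mu_n,\mu)\to0$.
\end{lemma}

Indeed, $\int_{\|x\|>R}\|x\|\,d\mu_n\le M(\mu_n)/R$, so the sequence is tight and
has uniformly integrable first moments. Thus Lemma \ref{l:compact} is Prokhorov's
theorem combined with the narrow lower semicontinuity of $M$ and the usual
description of $W_1$-convergence \cite[Proposition 7.1.5]{AGS}.

\section{Fixed point iterations}\label{sec:fix}
\subsection{Maximal correlation and cluster points}
The \emph{maximal correlation} of $\mu,\nu\in\PP$ is
$[\mu,\nu]\coloneqq\max_{X\sim\mu,\,Y\sim\nu}\E\langle X,Y\rangle$. Expanding the
square shows that the maximum is attained by the $W_2$-optimal plans and that
\begin{equation}\label{eq:polar}
W_2^2(\mu,\nu)=M(\mu)+M(\nu)-2[\mu,\nu].
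\end{equation}

\begin{lemma}\label{l:cont}
If $(\mu_n)$ is bounded and $\mu_n\nto\mu$, then $[\mu_n,\nu]\to[\mu,\nu]$ for
every $\nu\in\PP$.
\end{lemma}

\begin{proof}
Let $U$ be square integrable, $Y\sim\nu$ and $R>0$. Separating the events
$\|Y\|\le R$ and $\|Y\|>R$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:trunc}
|\E\langle U,Y\rangle|\le R\,\E\|U\|+\big(\E\|U\|^2\big)^{1/2}\varepsilon_\nu(R),
\qquad
\varepsilon_\nu(R)\coloneqq\Big(\int_{\|y\|>R}\|y\|^2\,d\nu(y)\Big)^{1/2}.
\end{equation}
Let $M(\sigma),M(\sigma')\le B^2$. By gluing, choose $X\sim\sigma$,
$X'\sim\sigma'$, $Y\sim\nu$ such that $(X,X')$ is $W_1$-optimal and $(X,Y)$ is
$W_2$-optimal. Since $[\sigma',\nu]\ge\E\langle X',Y\rangle$, we obtain
\[
[\sigma,\nu]-[\sigma',\nu]\le\E\langle X-X',Y\rangle
\le R\,W_1(\sigma,\sigma')+2B\,\varepsilon_\nu(R).
\]
Apply this to $\mu_n$ and $\mu$ in both orders, with a common bound $B$. As
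$W_1(\mu_n,\mu)\to0$, it follows that
$\limsup_n|[\mu_n,\nu]-[\mu,\nu]|\le2B\,\varepsilon_\nu(R)$, and the right-hand
side tends to $0$ as $R\to\infty$.
\end{proof}

\begin{lemma}\label{l:cluster}
Let $(\mu_n)$ be a sequence in $\PP$ and $\emptyset\ne S\subseteq\PP$. Assume
that $W_2(\mu_n,\nu)$ has a finite limit for each $\nu\in S$, and that $S$
contains every narrow cluster point of $(\mu_n)$. Then $(\mu_n)$ converges
narrowly to an element of $S$.
\end{lemma}

\begin{proof}
The sequence is bounded because $S\neq\emptyset$. By Lemma \ref{l:compact}, it
suffices to show that any two narrow cluster points $\mu,\nu$ coincide. By
\eqref{eq:polar} and Lemma \ref{l:cont}, the function
\[
g(\sigma)\coloneqq W_2^2(\sigma,\mu)-W_2^2(\sigma,\nu)
=M(\mu)-M(\nu)-2[\sigma,\mu]+2[\sigma,\nu]
\]
is continuous along bounded, narrowly convergent sequences. Since $\mu,\nu\in S$,
the sequence $g(\mu_n)$ converges, and its limit must equal both $g(\mu)$ and
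$g(\nu)$. This says $-W_2^2(\mu,\nu)=W_2^2(\mu,\nu)$, so $\mu=\nu$.
\end{proof}

\subsection{The convergence theorem}
We recall the definitions from \cite{BS}. Let $\T\colon\PP\to\PP$ have a nonempty
fixed point set $\Fix\T$. It is \emph{quasi $\alpha$-firmly nonexpansive}, where
$\alpha\in(0,1)$, if
\begin{equation}\label{eq:firm}
W_2^2(\T(\mu),\nu)\le W_2^2(\mu,\nu)-\frac{1-\alpha}{\alpha}W_2^2(\mu,\T(\mu))
\quad\text{for all }\mu\in\PP,\ \nu\in\Fix\T.
\end{equation}
It satisfies the \emph{quadratic growth condition} if there are $C>0$ and a
narrowly lsc function $\phi\colon\PP\to(-\infty,+\infty]$, not identically
$+\infty$, such that $\argmin\phi=\Fix\T$ and
\begin{equation}\label{eq:growth}
W_2^2(\T(\mu),\nu)-W_2^2(\mu,\nu)\le C\big(\phi(\nu)-\phi(\T(\mu))\big)
\quad\text{for all }\mu,\nu\in\PP.
\end{equation}
The following is \cite[Theorem 5.5]{BS} with the hypothesis \eqref{eq:firm}
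removed.

\begin{thm}\label{th:main}
Let $\T\colon\PP\to\PP$ have a fixed point, as every quasi $\alpha$-firmly
nonexpansive mapping does, and let it satisfy the quadratic growth condition.
Then every sequence $\mu_{n+1}=\T(\mu_n)$ with $\mu_0\in\PP$ converges narrowly
to a fixed point of $\T$.
\end{thm}

\begin{proof}
For $\nu\in S\coloneqq\Fix\T$, the value $\phi(\nu)=\min\phi$ is finite, and
\eqref{eq:growth} gives
\[
0\le C\big(\phi(\mu_{n+1})-\min\phi\big)\le W_2^2(\mu_n,\nu)-W_2^2(\mu_{n+1},\nu).
\]
Hence $W_2(\mu_n,\nu)$ is nonincreasing and converges. The right-hand side
therefore tends to $0$, so $\phi(\mu_n)\to\min\phi$. As $\phi$ is narrowly lsc,
every narrow cluster point lies in $\argmin\phi=S$. Now apply Lemma
\ref{l:cluster}.
\end{proof}

\begin{remark}
For a bounded sequence $\mu_n\nto\mu$, the continuity of $g$ gives
\[
W_2^2(\mu_n,\nu)-W_2^2(\mu_n,\mu)\to W_2^2(\mu,\nu)\quad\text{for all }\nu\in\PP,
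\]
an analogue of the Brezis--Lieb lemma \cite{BL}. So over $\R^d$ the Opial
inequality of \cite{NS} is a byproduct, and it holds with equality. We do not
recover the infinite dimensional results of \cite{NS}, since Lemma
\ref{l:compact} fails there.
\end{remark}

\section{Proximal mappings}\label{sec:prox}
Let $\F\colon\PP\to(-\infty,+\infty]$ and $D(\F)\coloneqq\{\F<+\infty\}$. The
function $\F$ is \emph{convex along generalized geodesics} if for all
$\rho,\sigma,\nu\in D(\F)$ there are $V\sim\rho$, $X\sim\sigma$, $Y\sim\nu$ such
that $(V,X)$ and $(V,Y)$ are $W_2$-optimal and
\begin{equation}\label{eq:convex}
\F\big(\operatorname{law}(tX+(1-t)Y)\big)\le t\,\F(\sigma)+(1-t)\,\F(\nu)
\quad\text{for all }t\in[0,1].
\end{equation}
The choice $\rho=\sigma$ of the \emph{base} $\rho$ forces $V=X$. Thus
\eqref{eq:convex} holds for some $W_2$-optimal pair $(X,Y)$.

We call $\F$ \emph{admissible} if it satisfies the standing assumptions of
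\cite{BS}: it has nonempty domain and is lsc, coercive in the sense of
\cite[(2.4.10)]{AGS}, and convex along generalized geodesics. For such $\F$,
$\tau>0$ and $\mu\in\overline{D(\F)}$, the function
$\F+\frac1{2\tau}W_2^2(\cdot,\mu)$ has a unique minimizer $\J_\tau(\mu)\in D(\F)$,
and
\begin{equation}\label{eq:evi}
W_2^2(\J_\tau(\mu),\nu)+W_2^2(\J_\tau(\mu),\mu)
+2\tau\big(\F(\J_\tau(\mu))-\F(\nu)\big)\le W_2^2(\mu,\nu)
\end{equation}
for all $\nu\in D(\F)$, see \cite[Theorem 4.1.2, Lemma 9.2.7]{AGS}. If the
convexity holds for all bases $\rho\in\PP$, then the same is true for all
$\mu\in\PP$, see, e.g., \cite[Proposition 3.1, Lemma 3.9]{Cherf}. We have
$\Fix\J_\tau=\argmin\F$: a fixed point minimizes $\F$ by \eqref{eq:evi}, and the
converse is clear from the definition.

An admissible function is only assumed to be lsc for $W_2$, while the proofs in
\cite[Section 6]{BS} use narrow lower semicontinuity. That the one implies the
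other on bounded sets is due to Naldi and Savar\'e \cite[Section 4]{NS}. This,
too, follows from \eqref{eq:trunc}.

\begin{proposition}\label{p:lsc}
Let $\F$ be admissible. If $(\mu_n)$ is bounded and $\mu_n\nto\mu$, then
$\F(\mu)\le\liminf_n\F(\mu_n)$.
\end{proposition}

\begin{proof}
Let $c>\liminf_n\F(\mu_n)$ be real and pass to a subsequence in the closed set
$K\coloneqq\{\F\le c\}$. We must show that
$\delta\coloneqq\inf_{\nu\in K}W_2(\mu,\nu)$ vanishes. Let
$M(\mu_n),M(\mu)\le B^2$, and fix $\nu\in K$ and $t\in(0,1)$. By gluing, choose
$X_n\sim\mu_n$, $X_n'\sim\mu$, $Y_n\sim\nu$ such that $(X_n,X_n')$ is
$W_1$-optimal and $(X_n,Y_n)$ is a $W_2$-optimal pair satisfying
\eqref{eq:convex}.

For $U_n\coloneqq X_n-X_n'$ we have $\E\|U_n\|\to0$ and $\E\|U_n\|^2\le4B^2$. The
laws of $Y_n$ and $X_n'$ do not depend on $n$, so \eqref{eq:trunc} yields
$\E\langle U_n,Y_n\rangle\to0$ and $\E\langle U_n,X_n'\rangle\to0$. By Lemma
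\ref{l:cont},
\[
\E\langle X_n',Y_n\rangle=[\mu_n,\nu]-\E\langle U_n,Y_n\rangle\to[\mu,\nu],
\quad\text{that is,}\quad \E\|Y_n-X_n'\|^2\to W_2^2(\mu,\nu).
\]
The law of $tX_n+(1-t)Y_n$ lies in $K$. Comparing this vector with $X_n'$ gives
\[
\delta^2\le\limsup_n\E\|tU_n+(1-t)(Y_n-X_n')\|^2\le4t^2B^2+(1-t)^2W_2^2(\mu,\nu),
\]
because the mixed term tends to $0$. Taking the infimum over $\nu\in K$, we find
$(2-t)\delta^2\le4tB^2$. Letting $t\to0$ shows $\delta=0$.
\end{proof}

\section{Cyclic proximal point algorithms}\label{sec:cppa}
Let $\F_1,\dots,\F_N$ be admissible, with proximal mappings $\J_{i,\tau}$, and let
$\F\coloneqq\sum_{i=1}^N\F_i$ have nonempty domain. As in \cite{BS}, the
iterations below are understood to be well defined in the sense of Section
\ref{sec:prox}, so that every step satisfies \eqref{eq:evi}. This is automatic if
the domains $D(\F_i)$ have the same closure, or if the $\F_i$ are convex along
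generalized geodesics with arbitrary bases.

We begin with constant step sizes and a common minimizer \cite[Theorem 6.1]{BS}.
The case $N=1$ is the convergence of the proximal point algorithm
\cite[Theorem 6.7]{NS}, \cite[Corollary 5.6]{BS}.

\begin{thm}\label{th:cyclic1}
Let $\tau_1,\dots,\tau_N>0$ and assume that
$S\coloneqq\bigcap_{i=1}^N\Fix\J_{i,\tau_i}\ne\emptyset$. For
$\mu_0\in\overline{D(\F)}$, define
\[
\mu_{kN+i}=\J_{i,\tau_i}(\mu_{kN+i-1}),\qquad i=1,\dots,N,\quad k\ge0.
\]
Then $(\mu_n)$ converges narrowly to an element of $S$, which minimizes $\F$.
\end{thm}

\begin{proof}
We have $S=\bigcap_i\argmin\F_i\subseteq\argmin\F$. For $\nu\in S$ and $n=kN+i$,
inequality \eqref{eq:evi} reads
\[
W_2^2(\mu_n,\mu_{n-1})+2\tau_i\big(\F_i(\mu_n)-\min\F_i\big)
\le W_2^2(\mu_{n-1},\nu)-W_2^2(\mu_n,\nu).
\]
Both terms on the left are nonnegative. Hence $W_2(\mu_n,\nu)$ converges,
$W_2(\mu_n,\mu_{n-1})\to0$, and $\F_i(\mu_{kN+i})\to\min\F_i$ as $k\to\infty$.
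Since the steps tend to $0$ also in $W_1$, a narrow cluster point of $(\mu_n)$ is
one of $(\mu_{kN+i})_k$ for each $i$. By Proposition \ref{p:lsc}, it minimizes
each $\F_i$ and so lies in $S$. Lemma \ref{l:cluster} finishes the proof.
\end{proof}

Without a common minimizer one uses vanishing step sizes \cite[Theorem 6.2]{BS}.
Hypotheses (a) and (b) below are used in the proof given there, but are missing
from the statement. Remark \ref{r:needed} shows that neither can be omitted.

\begin{thm}\label{th:cyclic2}
Let each $\F_i$ be Lipschitz continuous on $D(\F_i)$, and let $\tau_k>0$ satisfy
$\sum_k\tau_k=\infty$ and $\sum_k\tau_k^2<\infty$. For
$\mu_0\in\overline{D(\F)}$, define
\[
\mu_{kN+i}=\J_{i,\tau_k}(\mu_{kN+i-1}),\qquad i=1,\dots,N,\quad k\ge0.
\]
Assume that
\begin{itemize}
\item[\textup{(a)}] $\F$ has a minimizer;
\item[\textup{(b)}] $\mu_n\in D(\F)$ for all $n\ge1$, which is automatic if the
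$\F_i$ have a common domain.
\end{itemize}
Then $(\mu_n)$ converges narrowly to a minimizer of $\F$.
\end{thm}

The estimate \eqref{eq:cycle} for one cycle is that of Bertsekas \cite{Bertsekas}
and Ba\v c\'ak \cite{Bacak}, which is also used in \cite{BS}. The fact about real
sequences by which we show $b_k\to0$ is known from \cite{AIS}.

\begin{proof}
Let $L$ be a common Lipschitz constant and $c\coloneqq N^2L^2$. For $k\ge1$, put
$\sigma_k\coloneqq\mu_{kN}$ and $b_k\coloneqq\F(\sigma_k)-\min\F\ge0$. By (b), we
may take $\nu=\mu$ in \eqref{eq:evi}. This shows that the length $\ell$ of any
step in cycle $k$ satisfies $2\ell^2\le2\tau_kL\ell$. Therefore
\begin{equation}\label{eq:steps}
W_2(\mu_{kN+i},\sigma_k)\le NL\tau_k,\qquad i=1,\dots,N.
\end{equation}
Consequently, $\sum_i\F_i(\mu_{kN+i})\ge\F(\sigma_k)-c\tau_k$ and
$|b_{k+1}-b_k|\le c\tau_k$. Summing \eqref{eq:evi} over the cycle, we get for
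$\nu\in S\coloneqq\argmin\F$ that
\begin{equation}\label{eq:cycle}
W_2^2(\sigma_{k+1},\nu)+2\tau_kb_k\le W_2^2(\sigma_k,\nu)+2c\tau_k^2.
\end{equation}
Thus the nonnegative numbers
$a_k\coloneqq W_2^2(\sigma_k,\nu)+2c\sum_{j\ge k}\tau_j^2$ satisfy
$a_{k+1}+2\tau_kb_k\le a_k$. It follows that $W_2(\sigma_k,\nu)$ converges and
that $\sum_k\tau_kb_k<\infty$. Then
$|b_{k+1}^2-b_k^2|\le c\tau_k(2b_k+c\tau_k)$ is summable, so $(b_k)$ converges.
Its limit is $0$ because $\sum_k\tau_k=\infty$.

By Proposition \ref{p:lsc}, applied to each $\F_i$, every narrow cluster point
$\mu$ of $(\sigma_k)$ satisfies $\F(\mu)\le\lim_k\F(\sigma_k)=\min\F$. By Lemma
\ref{l:cluster}, the sequence $(\sigma_k)$ converges to an element of $S$
narrowly, hence in $W_1$. By \eqref{eq:steps}, so does $(\mu_n)$.
\end{proof}

\begin{remark}\label{r:needed}
Hypothesis (a) is implied by the conclusion, but not by the other assumptions, as
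$N=d=1$ and $\F(\mu)=\int x\,d\mu(x)$ show.

In place of (b), the statement in \cite{BS} has the inclusions
$D(\F)\subseteq D(\F_i)$, which hold for every sum. They do not suffice. In
$\R^3$, consider the plane $H=\{z=0\}$ and the closed convex cone
$Q=\{(x,y,z):x^2\le yz,\ y\ge0,\ z\ge0\}$. Let $\F_i(\mu)=\int f_i\,d\mu$, where
$f_1=-x$ on $H$, $f_2=0$ on $Q$, and both functions are $+\infty$ elsewhere. The
$\F_i$ are admissible, convex for arbitrary bases, and Lipschitz on their
domains. Their sum vanishes on its nonempty domain, so (a) holds.

Take $\mu_0=\delta_{(0,1,0)}$ and $\tau_k=(k+1)^{-2/3}$. On Dirac measures,
$\J_{i,\tau}$ acts as the Euclidean proximal mapping of $f_i$. Hence
$\mu_{2k}=\delta_{(x_k,y_k,z_k)}$, where $(x_{k+1},y_{k+1},z_{k+1})$ is the
projection of $(x_k+\tau_k,y_k,0)$ onto $Q$. Since increasing $y$ preserves $Q$,
we have $y_{k+1}\ge y_k\ge1$. So $(x_{k+1},y_{k+1})$ minimizes
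$(x-x_k-\tau_k)^2+(y-y_k)^2+x^4/y^2$ over $y>0$. With
$r_k\coloneqq x_{k+1}/y_{k+1}$, the optimality conditions are
\[
x_{k+1}-x_k=\tau_k-2r_k^3\,y_{k+1},\qquad y_{k+1}-y_k=r_k^4\,y_{k+1}.
\]
If $(y_k)$ is bounded, then $\sum_kr_k^4<\infty$, and H\"older's inequality gives
$\sum_{k<n}|r_k|^3=O(n^{1/4})$. As $\sum_{k<n}\tau_k\ge n^{1/3}$, this forces
$x_n\to\infty$. Otherwise $y_n\to\infty$. In both cases $(\mu_{2k})$ has no
narrow limit.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AIS}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov.
\newblock On the projected subgradient method for nonsmooth convex optimization
in a Hilbert space.
\newblock {\em Math. Program.}, 81:23--35, 1998.

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock {\em Gradient Flows in Metric Spaces and in the Space of Probability
Measures}.
\newblock Birkh\"auser, 2005.

\bibitem{Bacak}
M.~Ba\v c\'ak.
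\newblock Computing medians and means in Hadamard spaces.
\newblock {\em SIAM J. Optim.}, 24(3):1542--1566, 2014.

\bibitem{BC11}
H.~H. Bauschke and P.~L. Combettes.
\newblock {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, 2011.

\bibitem{BS}
A.~B\"erd\"ellima and G.~Steidl.
\newblock Quasi $\alpha$-firmly nonexpansive mappings in Wasserstein spaces.
\newblock arXiv:2203.04851, 2022.

\bibitem{Bertsekas}
D.~P. Bertsekas.
\newblock Incremental proximal methods for large scale convex optimization.
\newblock {\em Math. Program., Ser. B}, 129(2):163--195, 2011.

\bibitem{BL}
H.~Brezis and E.~Lieb.
\newblock A relation between pointwise convergence of functions and convergence
of functionals.
\newblock {\em Proc. Amer. Math. Soc.}, 88(3):486--490, 1983.

\bibitem{Cherf}
S.~Cherf, F.~Coudreuse, S.~Farinelli, S.~Di~Marino, E.~Naldi, and
F.~Santambrogio.
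\newblock Contractivity of Wasserstein proximal operators under convexity along
generalized geodesics.
\newblock arXiv:2612.21134, 2026.

\bibitem{JKO}
R.~Jordan, D.~Kinderlehrer, and F.~Otto.
\newblock The variational formulation of the Fokker--Planck equation.
\newblock {\em SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem{NS}
E.~Naldi and G.~Savar\'e.
\newblock Weak topology and Opial property in Wasserstein spaces, with
applications to gradient flows and proximal point algorithms of geodesically
convex functionals.
\newblock {\em Atti Accad. Naz. Lincei Cl. Sci. Fis. Mat. Natur.},
32(4):725--750, 2022. arXiv:2104.06121.

\bibitem{Opial}
Z.~Opial.
\newblock Weak convergence of the sequence of successive approximations for
nonexpansive mappings.
\newblock {\em Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem{PS}
A.~Pinzi and G.~Savar\'e.
\newblock Totally convex functions, $L^2$-optimal transport for laws of random
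measures, and solution to the Monge problem.
\newblock arXiv:2509.01768, 2025.

\end{thebibliography}
\end{document}
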